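# Tight approximability of makespan scheduling with or-precedence constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-preemptive makespan minimization on identical parallel machines under $or$-precedence constraints, where a job may start once one of its predecessors is complete. The problem is polynomial-time solvable for unit-time jobs. For arbitrary processing times, the best known guarantee has been the ratio $2-1/m$ of List Scheduling. We show that the approximation threshold is $3/2$ when the number $m$ of machines is part of the input, unless $\mathcal P=\mathcal{NP}$. For every fixed $\varepsilon>0$, we give a polynomial-time $(3/2+\varepsilon)$-approximation, which also handles release dates. We prove that achieving the ratio $3/2-\varepsilon$ is $\mathcal{NP}$-hard, even without release dates, for acyclic constraints and with two distinct processing times. The algorithm rests on a structural theorem: if the jobs of an in-forest can meet precedence-consistent deadlines of at most $T$ when the precedence constraints are ignored, then they can obey these constraints and miss no deadline by more than $T/2$.

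## 1 Introduction

Minimizing the makespan of precedence-constrained jobs on $m$ identical machines is one of the oldest problems in the theory of approximation algorithms. Under classical $and$-constraints, a job has to wait for all of its predecessors. Graham [9] showed that List Scheduling achieves the ratio $2-1/m$ in this model. Svensson [16] proved that no constant below $2$ can be achieved, assuming a variant of the Unique Games Conjecture.

Under $or$-constraints, a job waits for only one of its predecessors. Such constraints describe alternative routes to a task, as in the disassembly of a product (Goldwasser, Latombe and Motwani [8]). Büsing, Draeger and Mathwieser [1] place both types in a common model, in which each job carries a monotone Boolean formula, and study its parameterized complexity for unit-time jobs. In that setting, pure $or$-constraints are the tractable case. Johannes [13] solves them in polynomial time on any number of machines, whereas one additional $and$-job causes $\mathcal{NP}$-hardness on two machines [1]. We ask how much of this advantage remains when processing times are arbitrary.

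Previous guarantees for non-preemptive schedules show no advantage. Gillies and Liu [7] and Erlebach, Kääb and Möhring [5] give $2$-approximations for mixtures of $and$- and $or$-constraints. Happach [11] proves the ratio $2-1/m$ for $or$-constraints with release dates and solves the preemptive version exactly. He also suggests that progress on out-trees, where the two types coincide, might transfer to general $or$-constraints. On trees, the critical path rule exceeds the preemptive optimum by at most the largest processing time (Kaufman [14]), but its worst-case ratio still tends to $2$ (Kunde [15]). The only earlier lower bound that we know of is strong $\mathcal{NP}$-hardness, which already holds for chains on two machines (Du, Leung and Young [4]). It does not exclude an approximation scheme.

### Our Contribution

We close this gap. For every fixed $\varepsilon>0$, we give a $(3/2+\varepsilon)$-approximation for $P|r_j,or\text{-}prec|C_{\max}$ (Theorem 8). We also show that $P|or\text{-}prec|C_{\max}$ has no $(3/2-\varepsilon)$-approximation unless $\mathcal P=\mathcal{NP}$ (Theorem 10).

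For integer data and a fixed odd $T\ge3$, the two bounds agree exactly. If the optimum is at most $T$, then a schedule of makespan at most $(3T-1)/2$ can be found in polynomial time, and saving one more time unit is $\mathcal{NP}$-hard (Corollary 11).

The algorithm first replaces the precedence constraints by the release dates that they imply, and solves this relaxation with the approximation scheme of Hall and Shmoys [10]. It then selects for each job a predecessor that can finish earliest, as in [5, 7, 11, 13]. Our main technical result, Theorem 4, restores the selected constraints while increasing the makespan by at most one half.

The lower bound uses the layered composition of Set Cover instances that Chuzhoy et al. [2] developed for Asymmetric $k$-Center. We combine it with long jobs that occupy most machines in the middle of any short schedule.

## 2 Preliminaries

### Problem Definition

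An instance of $P|r_j,or\text{-}prec|C_{\max}$ consists of a set $J$ of $n$ jobs and $m$ identical machines, where we may assume $m\le n$. Job $j$ has an integer processing time $p_j\ge1$, an integer release date $r_j\ge0$ and a possibly empty set of predecessors. The precedence graph has an arc $(i,j)$ whenever $i$ is a predecessor of $j$, and it may contain cycles. In the language of [1], every formula $\psi_j$ is trivial or a disjunction. For $X\subseteq J$, let $p(X):=\sum_{j\in X}p_j$.

A schedule assigns to each job a machine and a start time $S_j$. The job is *in process* during $[S_j,C_j)$, where $C_j=S_j+p_j$. The schedule is *feasible* if

- jobs on the same machine do not overlap,
- $S_j\ge r_j$ for all $j$, and
- every job $j$ that has predecessors has a predecessor $i$ with $C_i\le S_j$.

We assume that a feasible schedule exists and denote the minimum makespan by $OPT$. Rounding all start times down preserves feasibility, so $OPT$ is an integer.

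### Heads and the relaxed instance

Start every job as early as possible on an unlimited number of machines. The resulting start time $h_j$ is the *head* of $j$. Thus $h_j=r_j$ if $j$ has no predecessor. Otherwise,

$$h_j=\max\{r_j,\ h_{\pi(j)}+p_{\pi(j)}\},\tag{1}$$

where $\pi(j)$ is a predecessor $i$ of $j$ that minimizes $h_i+p_i$. Heads can be computed in polynomial time in the manner of Dijkstra's algorithm.

The *relaxed instance* is the instance of $P|r_j|C_{\max}$ with the same jobs, release dates $h_j$ and no precedence constraints. Induction in the order of start times shows that every feasible schedule satisfies $S_j\ge h_j$. Hence the optimum of the relaxed instance is at most $OPT$.

**Theorem 1** (Hall and Shmoys [10]). *For every fixed $\varepsilon>0$, there is a polynomial-time $(1+\varepsilon)$-approximation for $P|r_j|C_{\max}$.*

### List Scheduling on in-forests

An *in-forest* is an acyclic precedence graph in which every job has at most one successor. Whenever we schedule an in-forest, there are no release dates and a job must wait for **all** of its predecessors. This problem will arise by reversing time.

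Fix a number $k\geq 1$ of machines and a list of the jobs in topological order. A job is *active* at time $\tau$ if it is unfinished and all its predecessors are complete. It is *waiting* if it is active but not in process. Whenever a machine is free, List Scheduling starts the first waiting job of the list. For a prefix $P$ of the list, let $a_P(\tau)$ be the number of active jobs of $P$ at time $\tau$, and let

$$t_P:=\min\{\tau\ge0 : a_P(\tau)<k\}.$$

The next two lemmas develop a property of in-forests that underlies the algorithm of Hu [12]: the number of active jobs never increases. We include proofs for completeness.

**Lemma 2.** *The list schedule of an in-forest has the following properties for every prefix $P$.*

*(a) The function $a_P$ is non-increasing, and exactly $\min\{k,a_P(\tau)\}$ jobs of $P$ are in process at time $\tau$.*

*(b) If $P$ consists of the jobs listed before $j$, then $S_j$ is the maximum of $t_P$ and the completion times of the predecessors of $j$.*

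*(c) For $j\in P$, the difference $C_j-t_P$ is at most the largest total processing time of a path ending in $j$.*

*(d) Let $X_1,\dots,X_g\subseteq P$ be disjoint, non-empty and closed under taking predecessors, where $0\le g\le k$. If the last job of $X_i$ completes at time $\rho_i$, then*
$$p(P)\ \ge\ (k-g)\,t_P+\sum_{i=1}^g\rho_i.$$

*(e) Let $t$ be the value $t_P$ of the whole list. The jobs can be assigned to machines so that each machine is busy exactly during an interval $[0,f)$ with $f\ge t$, and every job without successor that completes after $t$ is last on its machine.*

*Proof.* In an in-forest, the jobs reachable from a fixed job form a chain. Therefore, the minimal elements of any job set form a largest antichain in that set, and their number is monotone under inclusion. The active jobs of $P$ are the minimal elements among its unfinished jobs. Hence $a_P$ is non-increasing.

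Suppose that no job of $P$ is waiting at some time. Each later completion frees a machine and activates at most one job, and jobs of $P$ have priority over all others. So no job of $P$ ever waits again. Consequently, if a job of $P$ waits at time $\tau$, then some job of $P$ has been waiting at every earlier time. In that case no job outside $P$ has started, and all $k$ machines process jobs of $P$. This proves (a).

For (b), apply (a) to $P$ and to $P\cup\{j\}$. It follows that $j$ is in process at time $\tau$ exactly if it is active and $a_P(\tau)<k$. Part (c) follows from (b) by induction along the list, because $t_{P'}\le t_P$ for every shorter prefix $P'$.

For (d), all $k$ machines process jobs of $P$ before time $t_P$. At a time $\tau\ge t_P$, each $X_i$ with $\rho_i>\tau$ contains an active job. Since $g\le k$, part (a) gives $p(P)\ge kt_P+\sum_i\max\{0,\rho_i-t_P\}$.

For (e), keep the machines of all jobs that start by time $t$. No machine is idle before $t$. By (b), a job that starts after $t$ does so at the completion of a predecessor, and we put it on the machine of that predecessor. No conflict arises, since each job has at most one successor. ∎

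**Lemma 3.** *Consider List Scheduling on an in-forest.*

*(a) No job starts later if machines are added or connected components are deleted from the list.*

*(b) Let a feasible $k$-machine schedule of a predecessor-closed set $X$ be given. If the list begins with $X$ in the order of these start times, then no job of $X$ starts later than in the given schedule.*

*Proof.* We use induction along the list. Let $P$ be the set of jobs listed before $j$. By Lemma 2(b), it suffices to bound $t_P$.

For (a), at every time the unfinished jobs listed before $j$ in the new run form a subset of those in the old run. Their number of minimal elements is thus no larger, and $t_P$ does not increase.

For (b), let $\tau$ be the start time of $j$ in the given schedule. A job of $P$ that is unfinished at $\tau$ in the list schedule is in process at $\tau$ in the given schedule. There are at most $k-1$ such jobs, so $t_P\le\tau$. ∎

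## 3 Approximation with ratio $3/2+\varepsilon$

Most of this section is devoted to the following theorem.

**Theorem 4.** *Consider an in-forest with processing times $p_j>0$ and deadlines $d_j\le T$ such that $d_i\le d_j-p_j$ for every arc $(i,j)$. Suppose we are given an $m$-machine schedule that meets all deadlines but may violate the precedence constraints. Then we can compute in polynomial time an $m$-machine schedule that obeys the precedence constraints and satisfies $C_j\le d_j+T/2$ for every job $j$.*

We scale time so that $T=1$. Let $b_j:=d_j-p_j\ge0$, and call a job *on time* if it completes by $d_j+\frac12$. By the assumption on the arcs, every path ending in $j$ has total processing time at most $d_j$. We call a job $j$

- *early* if $d_j\le\frac12$,
- *central* if $b_j\le\frac12<d_j$,
- *late* if $b_j>\frac12$.

Let $E$ be the set of early jobs. Every predecessor of an early or central job is early. For a central job $j$, let $A_j\subseteq E$ be the set of all other jobs from which $j$ can be reached. The sets $A_j$ are pairwise disjoint, and each is a union of connected components of the forest induced on $E$.

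The plan is to divide the central jobs into $m$ bundles and to postpone every bundle by $\frac12$. The early jobs are list-scheduled in front of them. After balancing the bundles, only the first job of a bundle can be held up by its predecessors. For each such job, a counting argument finds another bundle that is short enough to run from time $0$, together with all its predecessors, and to leave room for the job afterwards. The late jobs are added at the end.

### Forming the bundles

Delete the late jobs from the given schedule. If the last remaining job $j$ on machine $i$ is central, call it *major* and set $c_i:=b_j$. Otherwise, set $c_i:=\frac12$. All other central jobs are *minor*. Initially, *bundle $i$* consists of the central jobs on machine $i$. Its *room* is

$$e_i:=c_i-p(\{\text{minor jobs in bundle } i\}).$$

The early and minor jobs on machine $i$ complete by $c_i\le\frac12$. Therefore,

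$$0\le e_i\le\tfrac12\quad\text{for all } i,\qquad\qquad p(E)\le\sum_{i=1}^m e_i.\tag{2}$$

**Lemma 5.** *The minor jobs can be redistributed in polynomial time so that (2) still holds and every minor job $j$ in bundle $i$ satisfies $e_i+p_j\ge\max_{i'}e_{i'}$.*

*Proof.* The condition is a form of local optimality under single moves, as in [6], and one pass suffices to reach it. Consider the minor jobs in order of non-increasing processing time. Let $j$ lie in bundle $i$, and let $\bar e$ be the currently largest room. If $e_i+p_j<\bar e$, move $j$ to a bundle with room $\bar e$. The two rooms become $e_i+p_j<\bar e$ and $\bar e-p_j>e_i\ge0$. Thus (2) is preserved and the largest room never increases.

The condition for $j$ holds immediately after $j$ has been considered. Afterwards, the room of its bundle decreases only when that bundle has the largest room $\bar e$ and receives a job $j'$ with $p_{j'}\le p_j$. Since $\bar e-p_{j'}+p_j\ge\bar e$, the condition persists. ∎

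Apply Lemma 5 and renumber the bundles so that $e_1\le\dots\le e_m$. Order the minor jobs in each bundle arbitrarily. If bundle $i$ has minor jobs, the first one is its *leader* $\ell_i$.

In the *standard position* of bundle $i$, its minor jobs run consecutively from $e_i+\frac12$ to $c_i+\frac12$. Its major job, if there is one, starts at $c_i+\frac12$. All these jobs are then on time and, in particular, complete by $\frac32$. Lemma 5 implies:

$$\text{in standard position, every job that follows a leader starts no earlier than } e_m+\tfrac12.\tag{3}$$

Let $E_i$ be the union of the sets $A_j$ over all jobs $j$ in bundle $i$. The *surplus* of the bundle is $s_i:=e_i-p(E_i)$. It may be negative, but by (2),

$$s_i\le e_i\le\tfrac12\quad\text{for all }i,\qquad\qquad\sum_{i=1}^m s_i\ge0.\tag{4}$$

### Counting the delayed bundles

List the early jobs in the order $E_1,\dots,E_m$, followed by the remaining early jobs, with each part in topological order. For $0\le q<m$, let $\mathcal S_q$ be the list schedule of $E$ on $m-q$ machines.

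For a bundle $i$ with a leader, let $\rho_i$ be the time at which the schedule under consideration completes $A_{\ell_i}$, with $\rho_i=0$ if this set is empty. The bundle is *delayed* if $\rho_i>e_i+\frac12$. Bundles without a leader are never delayed. For a bundle with a leader, we also define

$$\lambda_i:=e_i+\tfrac12-b_{\ell_i}.$$

From $e_i+p_{\ell_i}\le c_i\le\frac12<d_{\ell_i}$ we obtain $e_i<b_{\ell_i}\le\frac12$. Hence

$$0\le e_i\le\lambda_i<\tfrac12.\tag{5}$$

**Lemma 6.** *Let $D$ be a non-empty set of bundles that are delayed in $\mathcal S_q$, where $q\le|D|\le m-q$. Let $\lambda:=\max_{i\in D}\lambda_i$. Then more than $|D|$ bundles have surplus greater than $\lambda$, and each of them has an index greater than $\max D$. In particular, $2|D|<m$.*

*Proof.* Let $g:=\max D$, and let $u$ be the number of bundles with surplus greater than $\lambda$. For $i\le g$, we have $s_i\le e_i\le e_g\le\lambda$. So all these $u$ bundles have an index greater than $g$.

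We estimate the total processing time of the prefix $P:=E_1\cup\dots\cup E_g$ from both sides. By (4),

$$p(P)=\sum_{i\le g}(e_i-s_i)\ \le\ \sum_{i\le g}e_i+\sum_{i>g}s_i\ \le\ \sum_{i\in D}e_i+\frac u2+(m-|D|-u)\lambda.$$

For $i\in D$, Lemma 2(c) yields $e_i+\frac12<\rho_i\le t_P+b_{\ell_i}$. Thus $t_P>\lambda$. We apply Lemma 2(d) to the sets $A_{\ell_i}$ with $i\in D$ and use $q\le|D|\le m-q$ to get

$$p(P)\ \ge\ (m-q-|D|)\lambda+\sum_{i\in D}\rho_i\ >\ (m-2|D|)\lambda+\sum_{i\in D}e_i+\frac{|D|}2.$$

Together, the two estimates give $|D|(\frac12-\lambda)<u(\frac12-\lambda)$. By (5), it follows that $u>|D|$. Finally, $m\ge|D|+u>2|D|$. ∎

### Assembling the schedule

**Lemma 7.** *A feasible $m$-machine schedule of the early and central jobs, in which every job is on time, can be computed in polynomial time.*

*Proof.* We proceed in four steps.

*Step 1: Setting machines aside.* Let $q$ be the largest integer such that $0\le 2q<m$ and at least $q$ bundles are delayed in $\mathcal S_q$. It exists because $q=0$ qualifies.

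We claim that exactly $q$ bundles are delayed. Otherwise, choose $q+1$ delayed bundles. Since $q+1\le m-q$, Lemma 6 applies and gives $2(q+1)<m$. By Lemma 3(a), these bundles are also delayed in $\mathcal S_{q+1}$. This contradicts the choice of $q$.

Let $D$ be the set of delayed bundles. If $q>0$, use Lemma 6 to choose a set $Q$ of $q$ bundles with surplus greater than $\lambda=\max_{i\in D}\lambda_i$. If $q=0$, let $Q:=\emptyset$. The sets $D$ and $Q$ are disjoint. Let $R$ consist of the other $z:=m-2q\ge1$ bundles.

*Step 2: The early jobs.* Delete the sets $E_i$ with $i\in Q$ from the list, and let $\mathcal S$ be the list schedule of the rest on $m-q$ machines. The deleted sets come after $E_i$ for all $i\in D$. By Lemma 2(b), the times $\rho_i$ with $i\in D$ are therefore unchanged. By Lemma 3(a), no bundle of $R$ is delayed in $\mathcal S$.

By (2) and (4), the total processing time in $\mathcal S$ is

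$$p(E)-\sum_{i\in Q}(e_i-s_i)\ \le\ \sum_{i\in R}e_i+\sum_{i\in D}e_i+\frac q2\ \le\ \sum_{i\in R}e_i+\sum_{i\in D}\rho_i.\tag{6}$$

Let $t$ be the value $t_P$ of the whole remaining list. By Lemma 2(d), the same total is at least $zt+\sum_{i\in D}\rho_i$. Hence

$$t\le e_m\le\tfrac12.\tag{7}$$

By Lemma 2(c), every job $j$ in $\mathcal S$ completes by $t+d_j$ and is thus on time.

*Step 3: The bundles in $D$ and $R$.* Assign the jobs of $\mathcal S$ to machines according to Lemma 2(e). Each of the $m-q$ machines is busy during an interval $[0,f)$ with $t\le f\le t+\frac12$.

Let $i\in D$. A job of $A_{\ell_i}$ that completes at time $\rho_i$ has no successor in $\mathcal S$, and $\rho_i>\frac12\ge t$. So this job is last on its machine. On this machine, we put bundle $i$ without its leader, leaving the other jobs in standard position. They fit by (3) and (7). Different bundles of $D$ receive different machines.

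Let $f_1\ge\dots\ge f_z$ be the finishing times of the other machines of $\mathcal S$, and let $e'_1\ge\dots\ge e'_z$ be the rooms of the bundles in $R$. By (6), we have $\sum_y f_y\le\sum_y e'_y$. We claim that

$$f_y\le e'_y+\tfrac12\qquad\text{for } y=1,\dots,z.$$

Suppose that this fails for some $y$, and write $x:=e'_y$. Then $t\ge f_y-\frac12>x$, so every finishing time exceeds $x$, and the first $y$ of them exceed $x+\frac12$. This leads to the contradiction

$$f_1+\dots+f_z\ >\ zx+\frac y2\ \ge\ \frac{y-1}2+(z-y+1)x\ \ge\ e'_1+\dots+e'_z.$$

We can thus put the bundle with room $e'_y$ in standard position on the machine with finishing time $f_y$.

We check the precedence constraints of a central job $j$ placed in this step. Its predecessors complete by $t+b_j$.

- If $j$ is major, it starts at $b_j+\frac12\ge t+b_j$.
- If $j$ is minor and not a leader, it starts no earlier than $e_m+\frac12\ge t+b_j$, by (3) and (7).
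- If $j$ is a leader, its bundle lies in $R$ and is not delayed.

*Step 4: The bundles in $Q$ and the remaining leaders.* Pair the bundles of $Q$ with those of $D$, and give each pair one of the $q$ unused machines. Consider a pair $i\in Q$, $g\in D$.

Starting at time $0$, process $E_i$ in topological order, followed immediately by bundle $i$. Since $s_i>\lambda\ge0$, the jobs of $E_i$ complete by $e_i-s_i\le\frac12$ and are on time. The bundle runs $s_i+\frac12$ time units ahead of its standard position. It is therefore on time and completes by

$$1-s_i\ <\ 1-\lambda_g\ =\ b_{\ell_g}+\tfrac12-e_g\ \le\ b_{\ell_g}+\tfrac12.$$

Start the leader $\ell_g$ on this machine at time $b_{\ell_g}+\frac12$. It is on time, and its predecessors have completed by $t+b_{\ell_g}\le b_{\ell_g}+\frac12$.

All early and central jobs are now placed. Apart from sorting, the construction uses $\mathcal O(m)$ runs of List Scheduling. ∎

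*Proof of Theorem 4.* List the early and central jobs in the order of their start times from Lemma 7, and append the late jobs in topological order. Apply List Scheduling on $m$ machines. By Lemma 3(b), the early and central jobs remain on time.

Let $t$ be the value $t_P$ of the whole list. All machines are busy before $t$, and the given schedule shows that the total processing time is at most $m$. Hence $t\le1$. Consider a late job $j$. By induction along the list, each predecessor $i$ completes by $d_i+\frac12\le b_j+\frac12$. Moreover, $t\le1<b_j+\frac12$. By Lemma 2(b), job $j$ starts by $b_j+\frac12$ and is on time. ∎

We now return to $or$-constraints. The resulting algorithm OR-ALG is summarized in Appendix A.

**Theorem 8.** *Let a feasible instance of $P|r_j,or\text{-}prec|C_{\max}$ be given. Any feasible schedule of makespan $T$ for its relaxed instance can be converted in polynomial time into a feasible schedule of makespan at most $3T/2$ for the instance itself. Consequently, the problem has a polynomial-time $(3/2+\varepsilon)$-approximation for every fixed $\varepsilon>0$.*

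*Proof.* Introduce the arc $(j,\pi(j))$ for every job $j$ with predecessors. By (1), heads strictly decrease along these arcs, so the arcs form an in-forest. Set $d_j:=T-h_j\le T$. Again by (1), we have $d_j\le d_{\pi(j)}-p_{\pi(j)}$.

Reflecting the relaxed schedule by $\tau\mapsto T-\tau$ gives a schedule that meets all deadlines. Theorem 4 provides a feasible schedule of the in-forest with completion times $C'_j\le3T/2-h_j$. Reflect it by setting $S_j:=3T/2-C'_j$. Then $S_j\ge h_j\ge r_j$, every job $j$ with predecessors starts after $\pi(j)$ has completed, and the makespan is at most $3T/2$.

By Theorem 1, we can obtain $T\le(1+2\varepsilon/3)\,OPT$ in polynomial time. ∎

The factor $3/2$ between the instance and its relaxation cannot be improved. For even $L$, take $L$ machines, $L$ independent jobs of length $L$ and one chain of $L$ unit-time jobs. The relaxed instance has makespan $L+1$. In a feasible schedule of makespan at most $3L/2$, the long jobs occupy every machine throughout $[L/2,L)$. The chain needs another $L$ time units, so $OPT\ge3L/2$.

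## 4 Hardness of approximation

We now turn the preceding example into a reduction. A few machines stay free of long jobs, and the chain is replaced by a layered graph in which it is hard to decide whether these machines suffice.

We use the hardness of hypergraph vertex cover due to Dinur, Guruswami, Khot and Regev [3], in the Set Cover formulation of Chuzhoy et al. [2]. The sets correspond to vertices and the elements to hyperedges.

**Theorem 9** ([3], see [2]). *For every $\eta>0$, there are a constant $c(\eta)\ge1$ and a polynomial-time algorithm that maps a SAT formula $\varphi$ to a Set Cover instance with elements $U$ and sets $\mathcal F$ such that:*

1. *Every element lies in some set, and $|U|\le c(\eta)|\mathcal F|$.*
2. *If $\varphi$ is satisfiable, some cover has at most $\eta|\mathcal F|$ sets.*
3. *If $\varphi$ is unsatisfiable, every cover has at least $(1-\eta)|\mathcal F|$ sets.*

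**Theorem 10.** *Let $L\ge2$ be a fixed even integer. For instances of $P|or\text{-}prec|C_{\max}$ with an acyclic precedence graph and $p_j\in\{1,L\}$, it is $\mathcal{NP}$-hard to distinguish $OPT\le L+1$ from $OPT\ge3L/2+1$. Hence, for every $\varepsilon>0$, there is no polynomial-time $(3/2-\varepsilon)$-approximation unless $\mathcal P=\mathcal{NP}$.*

*Proof.* We reduce from SAT. For $t=1,\dots,L$, define recursively the constants

$$\eta_t:=\frac1{2L\,c(\eta_1)\cdots c(\eta_{t-1})}.$$

Given a formula $\varphi$, let $(U_t,\mathcal F_t)$ be the instance of Theorem 9 for $\eta_t$. We introduce $L+1$ disjoint layers of unit-time jobs,

$$V_t:=U_1\times\dots\times U_t\times\mathcal F_{t+1}\times\dots\times\mathcal F_L,\qquad t=0,\dots,L.$$

Jobs in $V_0$ have no predecessors. For $t\ge1$, the predecessors of a job in $V_t$ are obtained by replacing its $t$-th coordinate with a set that contains this element. Thus the graph between $V_{t-1}$ and $V_t$ consists of disjoint copies of the incidence graph of $(U_t,\mathcal F_t)$.

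Let $N:=|V_0|$. Since $|V_t|\le c(\eta_t)|V_{t-1}|$, we have

$$\eta_t|V_{t-1}|\le\frac N{2L}\qquad\text{for } t=1,\dots,L.\tag{8}$$

Set $k:=\lfloor N/(2L)\rfloor$ and $m:=\sum_t|V_t|$. Finally, add $m-k$ *long* jobs of length $L$ without predecessors or successors. As $L$ is constant, the construction takes polynomial time.

Assume first that $\varphi$ is satisfiable. For $t=1,\dots,L$, choose a smallest cover in every copy of $(U_t,\mathcal F_t)$. By (8), these covers form a set $Y_{t-1}\subseteq V_{t-1}$ of at most $k$ jobs, and every job of $V_t$ has a predecessor in $Y_{t-1}$. Process the long jobs during $[0,L)$. On the other $k$ machines, process $Y_{t-1}$ during $[t-1,t)$. At time $L$, all remaining jobs are available and there are at most $m$ of them. Hence $OPT\le L+1$.

Now let $\varphi$ be unsatisfiable, and suppose that a feasible schedule has makespan at most $3L/2$. We may assume integer start times. Every long job is in process throughout $[L/2,L)$. Therefore, the set $Z$ of unit-time jobs processed in this interval satisfies $|Z|\le kL/2\le N/4$.

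Call a unit-time job *clean* if it neither lies in $Z$ nor can be reached from $Z$ in the precedence graph. Let $x_t$ be the number of clean jobs in $V_t$, so that $x_0=N-|Z\cap V_0|$.

Consider one copy of $(U_t,\mathcal F_t)$. Suppose that $x$ of its sets are clean and that $y$ of its elements lie only in clean sets. The sets that are not clean, together with one set for each of these $y$ elements, form a cover. Thus $|\mathcal F_t|-x+y\ge(1-\eta_t)|\mathcal F_t|$, that is, $y\ge x-\eta_t|\mathcal F_t|$. Each of the $y$ elements is clean unless it lies in $Z$. Summing over all copies and using (8), we get

$$x_t\ \ge\ x_{t-1}-\frac N{2L}-|Z\cap V_t|.$$

It follows that $x_L\ge N-N/2-|Z|>0$.

Take a clean job in $V_L$, and repeatedly pass to a predecessor that completes by the start of the current job. This yields $L+1$ clean jobs that are processed one after another. None of them runs during $[L/2,L)$, so the makespan is at least $L+1+L/2$, a contradiction. Since $OPT$ is an integer, $OPT\ge3L/2+1$.

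The ratio between the two bounds is $\frac32-\frac1{2L+2}$, which proves the last statement. ∎

Already for $p_j\in\{1,2\}$, Theorem 10 rules out every ratio below $4/3$ unless $\mathcal P=\mathcal{NP}$, whereas the case $p_j=1$ is solvable exactly [13]. Combining our two bounds also gives the following corollary.

**Corollary 11.** *Let $T\ge3$ be a fixed odd integer. For instances of $P|r_j,or\text{-}prec|C_{\max}$ with integer data and $OPT\le T$, a feasible schedule of makespan at most $(3T-1)/2$ can be found in polynomial time. Finding one of makespan at most $(3T-3)/2$ is $\mathcal{NP}$-hard.*

*Proof.* Apply Theorem 1 to the relaxed instance with $\varepsilon<1/T$ and round the start times down. The resulting makespan is at most $T$. Theorem 8 and a second rounding give a feasible schedule of makespan at most $\lfloor3T/2\rfloor=(3T-1)/2$. The hardness is Theorem 10 with $L=T-1$. ∎

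## 5 Summary and Outlook

We have shown that the infimum of the ratios achievable in polynomial time for makespan minimization under $or$-constraints is $3/2$, unless $\mathcal P=\mathcal{NP}$. This holds with and without release dates. The same constant is the worst-case gap of the relaxation that keeps only the heads of the jobs. In particular, fixing the predecessor that can finish earliest is an optimal rule as far as the threshold is concerned.

Several questions remain. First, our results do not decide whether the ratio $3/2$ itself is attainable, since the algorithm loses $\varepsilon$ when it solves the relaxed instance. Second, the reduction needs many machines, predecessors and successors. These are the three parameters of [1], and it would be interesting to know the best ratio achievable in FPT time for each of them. Finally, the long jobs in the reduction are almost as long as an optimal schedule. We do not know how the threshold depends on the ratio between the largest processing time and $OPT$.

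## References

[1] C. Büsing, M. Draeger, and C. Mathwieser. Parameterized complexity of scheduling unit-time jobs with generalized precedence constraints. In *IPEC 2025*, LIPIcs 358, Article 7, 2025.

[2] J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer, and J. Naor. Asymmetric $k$-center is $\log^* n$-hard to approximate. *Journal of the ACM*, 52(4):538–551, 2005.

[3] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34(5):1129–1146, 2005.

[4] J. Du, J. Y.-T. Leung, and G. H. Young. Scheduling chain-structured tasks to minimize makespan and mean flow time. *Information and Computation*, 92(2):219–236, 1991.

[5] T. Erlebach, V. Kääb, and R. H. Möhring. Scheduling AND/OR-networks on identical parallel machines. In *WAOA 2003*, LNCS 2909, pages 123–136.

[6] G. Finn and E. Horowitz. A linear time approximation algorithm for multiprocessor scheduling. *BIT*, 19:312–320, 1979.

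[7] D. W. Gillies and J. W.-S. Liu. Scheduling tasks with AND/OR precedence constraints. *SIAM Journal on Computing*, 24(4):797–810, 1995.

[8] M. Goldwasser, J.-C. Latombe, and R. Motwani. Complexity measures for assembly sequences. In *ICRA 1996*, pages 1851–1857.

[9] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 45(9):1563–1581, 1966.

[10] L. A. Hall and D. B. Shmoys. Approximation schemes for constrained scheduling problems. In *FOCS 1989*, pages 134–139.

[11] F. Happach. Makespan minimization with OR-precedence constraints. *Journal of Scheduling*, 24(3):319–328, 2021. arXiv:1907.08111.

[12] T. C. Hu. Parallel sequencing and assembly line problems. *Operations Research*, 9(6):841–848, 1961.

[13] B. Johannes. On the complexity of scheduling unit-time jobs with OR-precedence constraints. *Operations Research Letters*, 33(6):587–596, 2005.

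[14] M. T. Kaufman. An almost-optimal algorithm for the assembly line scheduling problem. *IEEE Transactions on Computers*, C-23(11):1169–1174, 1974.

[15] M. Kunde. Nonpreemptive LP-scheduling on homogeneous multiprocessor systems. *SIAM Journal on Computing*, 10(1):151–173, 1981.

[16] O. Svensson. Hardness of precedence constrained scheduling on identical machines. *SIAM Journal on Computing*, 40(5):1258–1274, 2011.

## A Pseudocode

**Algorithm 1.** OR-ALG

**Input:** A feasible instance of $P|r_j,or\text{-}prec|C_{\max}$ and $\varepsilon>0$.

**Output:** A feasible schedule of makespan at most $(3/2+\varepsilon)\,OPT$.

1. Compute the heads $h_j$ and the predecessors $\pi(j)$.
2. Compute a $(1+2\varepsilon/3)$-approximate schedule of the relaxed instance, and let $T$ be its makespan.
3. Reflect this schedule. Form the in-forest with arcs $(j,\pi(j))$ and deadlines $T-h_j$, and scale time by $1/T$.
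4. Form the bundles, balance them by Lemma 5 and sort them by room.
5. Find the largest $q<m/2$ for which at least $q$ bundles are delayed in $\mathcal S_q$.
6. Schedule the early and central jobs as in Lemma 7.
7. List these jobs by start time and append the late jobs in topological order. Run List Scheduling on $m$ machines, and let $C'_j$ be the completion times in the original time scale.
8. Return this machine assignment with start times $S_j=3T/2-C'_j$.
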